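\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\M}{\mathcal M}
\newcommand{\B}{\mathsf B}
\newcommand{\W}{\mathsf W}

\title{The First Correction to Mean Field for the Longest Common Subsequence of Strings of Unequal Lengths}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Bernoulli Matching model approximates the Longest Common Subsequence (LCS) problem by making the matches between letters independent. We determine the leading error of this approximation for independent uniform strings of lengths $N$ and $rN$ over a large alphabet of size $S$. Uniformly for $1\le r\le(1-\delta)S$, with $\delta>0$ fixed, the error per letter as $N\to\infty$ is $\rho(1-\rho)S^{-1}(\kappa(\rho)+O(S^{-c}))$, where $\rho=\sqrt{r/S}$. The crossover function $\kappa$ is given by an explicit probabilistic formula. It is continuous, with $\kappa(0)>1/10$ and $\kappa(1)=0$. We prove that it is positive near $0$ and on $[3/4,1)$, and leave its sign in between open. We also compute, at every level, the leading coefficient of the finite-range approximations of Boutet de Monvel.
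\end{abstract}

\section{Introduction}

The LCS problem asks for the longest string that can be obtained from each of two given strings by deleting letters. It is the simplest of the alignment problems used to compare biological sequences \cite{SK}, and its behaviour on random inputs measures the similarity produced by chance alone. Let $X,Y$ be independent strings of independent letters, uniform on an alphabet of size $S$. Let $L_{ij}$ be the LCS length of $X_1\dots X_i$ and $Y_1\dots Y_j$. The limit
\[
\gamma_S(r)=\lim_{N\to\infty}N^{-1}\E L_{N,\lfloor rN\rfloor}
\]
exists by superadditivity, and $\gamma_S=\gamma_S(1)$ is the Chv\'atal--Sankoff constant \cite{CS}. Since $\gamma_S(r)=r\gamma_S(1/r)$, and $\gamma_S(r)=1$ for $r\ge S$, the range of interest is $1\le r<S$.

In this Random String model the matches $\epsilon_{ij}=1\{X_i=Y_j\}$ are dependent. The Bernoulli Matching model replaces them by independent variables of mean $1/S$. It was solved by Sepp\"al\"ainen \cite{Sep} and, by a cavity method, by Boutet de Monvel \cite{B1}:
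\[
\gamma^B_S(r)=\frac{2\sqrt{rS}-r-1}{S-1},\qquad 1\le r\le S .
\]
Simulations put $\gamma_S$ slightly below $\gamma_S^B=2/(1+\sqrt S)$ \cite{B1,Bun}, and Lueker \cite{Lue} proved this for $S=2$; see \cite{BC,Tis} for later work on the two models. In \cite{B2} the gap was observed to scale like $S^{-3/2}$, whereas approximations that keep correlations up to a fixed range gave corrections of order $S^{-5/2}$ only. The closest rigorous result for large alphabets is the theorem of Kiwi, Loebl and Matou\v sek \cite{KLM} that $\gamma_S\sim2/\sqrt S$.

Here we compute the gap as a function of the length ratio, up to ratios of the order of $S$.

\begin{theorem}\label{main}
Let $\kappa$ be defined by (\ref{kappa}) on $(0,1)$. There is an absolute constant $c>0$ such that, for every $\delta>0$, uniformly in $1\le r\le(1-\delta)S$,
\begin{equation}\label{gap}
\gamma_S^B(r)-\gamma_S(r)=\frac{\rho(1-\rho)}{S}\Big(\kappa(\rho)+O_\delta(S^{-c})\Big),\qquad \rho=\sqrt{r/S}.
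\end{equation}
The function $\kappa$ extends continuously to $[0,1]$, and $\kappa(\rho)=\kappa(0)+O(\rho^{1/11})$. Moreover $\kappa\le1$, $\kappa(0)>1/10$, $\kappa(1)=0$, and $\kappa>0$ on $[3/4,1)$.
\end{theorem}

Thus random strings behave like the Bernoulli Matching model with alphabet size $S+\kappa(\rho)+O(S^{-c})$. The shift is asymptotically the same for all $r=o(S)$, and it varies when $r$ is comparable to $S$. At $r=1$, (\ref{gap}) gives the exponent $3/2$ of \cite{B2}, with a power saving in the remainder.

The proof starts from an exact relation between the two models (Section 3). We show that the remainder in this relation is local (Section 4), and evaluate it in the Bernoulli Matching model (Section 5). Section 6 studies $\kappa$, and Section 7 treats the approximations of \cite{B2}. Several tools are borrowed. These are the stationary solution \cite{B1,B2,BEGG}, Alexander's finite-size argument \cite{Ale}, Newman's use of curvature \cite{New}, counting by small certificates in the manner of Clarkson and Shor \cite{ClS}, and the reversal and interchange of queues \cite{Bur,Web}. Section 5 concerns the environment seen from an optimal path, which was studied for exponential last passage percolation in \cite{MSZ}.

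\section{The Bernoulli Matching model with a random boundary}

The cell $(i,k)$ lies in column $i$ and row $k$, and has corners $(i-1,k-1)$ and $(i,k)$. A directed path moves east, north, or along the diagonal of a match. Its weight is its number of diagonals. The points of ordinate $k$ form \emph{level} $k$. If $L(y,z)$ is the largest weight from abscissa $y$ on one level to abscissa $z$ on a higher level, then
\begin{equation}\label{monge}
\mu([y,y'],[z,z']):=L(y,z)+L(y',z')-L(y,z')-L(y',z)\ge0\qquad(y\le y'\le z\le z'),
\end{equation}
because the last two paths meet. In particular $x\mapsto\E L_{xj}$ is concave in both models.

A \emph{profile} is a function $f$ on $\{0,1,\dots\}$ with $f(0)=0$ and increments in $\{0,1\}$. A \emph{walk} $g$ of parameter $\rho$ is a profile with independent Bernoulli($\rho$) increments $g_i$. We say that column $i$ carries a \emph{step} if $g_i=1$, and write $g(y,z]=g(z)-g(y)$. Put
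\[
p=1/S,\qquad q=1-\rho,\qquad \lambda=q/\rho,\qquad J=J(\rho)=p\lambda/(1+p\lambda).
\]

Take an initial profile $f$ on level $0$, rows $1,\dots,j$, and an independent walk $g$. A path from $(y,0)$ to $(z,j)$ has value $f(y)+\text{weight}-g(z)$. Let $M$ be the optimal value. For a point $P$, let $F(P)$ be the largest $f(y)+\text{weight}$ of a path arriving at $P$. Let $G(P)$ be the largest $\text{weight}-g(z)$ of a path leaving $P$. Write $f_k=F(\cdot,k)$, so that $M=\max(f_j-g)$.

We use the following \emph{stationarity} property \cite[Appendix]{B2}, \cite{BEGG}. Suppose the matches in a rectangle are independent. Suppose the height increments along its south and west sides are independent Bernoulli variables of parameters $\rho$ and $J$. Then the increments along every down-right lattice path are again independent, with these laws. Rotating the rectangle and sending its far side to infinity gives the same property for $G$.

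For a profile $f$ with $f-g\to-\infty$ and $M=\max(f-g)$, define
\[
\M_h=\{x: f(x)-g(x)\ge M-h\},\qquad \M=\M_0,\qquad x^*=\max\M,
\]
\[
Z=\{i: i-1\in\M,\ g_i=0\},\qquad R_x=Z\cap[1,x].
\]
Unless stated otherwise these refer to the top profile $f_j$. A further row increases $M$ by one if it has a match in $Z$, and otherwise leaves $M$ unchanged.

\begin{lemma}\label{flip}
For every such $f$ and every $H\ge0$, we have $\E\sum_{i\in Z}H(i,R_{i-1})=\lambda\,\E H(x^*+1,Z)$. In particular $\P(|Z|\ge k)=q^k$, and a Bernoulli row increases $M$ with probability $J$.
\end{lemma}

\begin{proof}
Changing $g_i$ from $0$ to $1$ is a bijection from $\{i\in Z\}$ to $\{x^*=i-1\}$. It divides probabilities by $\lambda$ and turns $R_{i-1}$ into $Z$. Taking $H=1\{|\cdot|=k\}$ gives $\P(|Z|>k)=\lambda\P(|Z|=k)$. Finally $1-\E(1-p)^{|Z|}=J$.
\end{proof}

We define $\kappa$ in the continuous-time version of the stationary model. Take a box with $d$ columns and time interval $[0,v]$. Its matches are the rings of independent Poisson clocks of rate $1$, one for each column. The south and north sides carry walks of parameter $\rho$. The west and east sides carry Poisson processes of steps of rate $\lambda$. All these are independent.

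Let $F(x,t)$ be the largest number of steps and rings collected by a directed path from $(0,0)$ to $(x,t)$. The path first runs along the south or west side, and then collects at most one ring per column. The \emph{value} of a point on the north or east side is $F$ at that point, plus the number of steps on that side between the point and the NE corner.

Let $\mathcal E$ be the event that the NW, NE and SE corners all have maximal value, and that column $1$ carries no north step. Let $V$ be the interior of the set of times at which the east side has maximal value. Put $P_0(d,v)=\E[1_{\mathcal E}e^{-|V|}]$. Let $P_1(d,v)$ be the probability that, after a ring is added to column $1$ at time $0^+$, the event $\mathcal E$ holds and no other ring of column $1$ falls in $V$. Then
\begin{equation}\label{kappa}
\kappa(\rho)=\frac1q\sum_{d\ge1}\int_0^\infty\big(P_0(d,v)-P_1(d,v)\big)\,dv .
\end{equation}

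By stationarity, the values along the north and east sides form independent symmetric random walks with jumps $\pm1$. The added ring raises values by at most one, and does not change them at the NW and SE corners. So both $P_0$ and $P_1$ require each walk to stay below its value at the corresponding corner, and to end within one of it. The ballot estimate gives, for $\rho$ bounded away from $1$,
\begin{equation}\label{tail}
P_0,\,P_1\le C(1+\rho d)^{-3/2}(1+\lambda v)^{-3/2}.
\end{equation}
Hence $\kappa$ is bounded there, and restricting (\ref{kappa}) to $d\le\ell/\rho$, $v\le\ell\rho$ changes it by $O(\ell^{-1/2})$. Coupling the boundary data for two nearby parameters then gives, for every $\ell\ge1$,
\begin{equation}\label{cont}
|\kappa(\sigma)-\kappa(\rho)|\le C\big(\ell^{-1/2}+\ell^3|\sigma/\rho-1|\big).
\end{equation}

\section{An exact relation between the two models}

In the Random String model take the initial profile $0$, and write $M_j$ for the optimal value with $j$ rows. Let
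\[
V_x=\{k\le j: F(x,k-1)+G(x,k)=M_j\}.
\]
This is the set of rows in which an optimal path uses a vertical edge at abscissa $x$. Write $X(A)$ and $Y(A)$ for the sets of letters found at the positions in $A$. Inserting at abscissa $x$ a new column with no step increases $M_j$ exactly when its letter is in $Y(V_x)$.

\begin{proposition}\label{exact}
For all $S\ge2$, $0<\rho<1$ and $j\ge0$,
\[
\E M_{j+1}-\E M_j=J\,(1-p\,\E\Omega_j),\qquad
\Omega_j=\rho\sum_{x\in\M}\Big(p\,|X(R_x)|\,|Y(V_x)|-|X(R_x)\cap Y(V_x)|\Big).
\]
\end{proposition}

\begin{proof}
The left side is $\Delta=p\,\E|X(Z)|$. Counting first occurrences of letters in $Z$, Lemma \ref{flip} gives
\[
\Delta=p\lambda\,\P\big(X_{x^*+1}\notin X(Z)\big)=p\lambda\big(1-\Delta-\E H(X_{x^*+1},X(Z))\big),
\]
where $H(\alpha,A)=1\{\alpha\in A\}-p|A|$. Now delete column $x^*+1$ together with its step. Conversely, inserting at $x$ a column with a step and letter $\alpha$ makes $x$ the last maximizer if and only if $x\in\M$ and $\alpha\notin Y(V_x)$ before the insertion. The new set $Z$ is then the old $R_x$. Since the columns are i.i.d.,
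\[
\E H(X_{x^*+1},X(Z))=\rho p\,\E\sum_{x\in\M}\ \sum_{\alpha\notin Y(V_x)}H(\alpha,X(R_x)).
\]
As $\sum_\alpha H(\alpha,A)=0$, this equals $p\,\E\Omega_j$. Solve for $\Delta$.
\end{proof}

Until the end of Section 5 we assume $S^{-1/2}/2\le\rho\le1-\delta/3$, with $S$ large and constants depending on $\delta$. We set
\[
\Lambda=(\log S)^{20},\qquad T=S^{1/100},\qquad \ell=T^{1/240}.
\]
Sections 4 and 5 prove the following.

\begin{proposition}\label{local}
Uniformly for $S^2\le j\le S^9$, $\ \E\Omega_j=\kappa(\rho)+O(\ell^{-1/3})$.
\end{proposition}

Let us deduce (\ref{gap}). The limit $\gamma(x,y)=\lim N^{-1}\E L_{\lfloor xN\rfloor,\lfloor yN\rfloor}$ is concave and homogeneous. With $\Phi(\sigma)=\sup_x(\gamma(x,1)-\sigma x)$, we therefore have $\gamma_S(r)=\inf_{\sigma\ge0}(\sigma+r\Phi(\sigma))$.

Let $n=S^9$ and $A_n=\max_x(L_{xn}-\rho x)$. Only $x\le Sn$ matters, and $\E M_n=\E A_n+O(\sqrt{Sn})$. Superadditivity and the bounded differences inequality give $\E A_n\le n\Phi(\rho)+C\sqrt{Sn\log S}$.

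For the converse, cut a path across $kn$ rows into $k$ pieces of $n$ rows, as in \cite{Ale}. There are at most $(CSn)^k$ choices of the cutting abscissae. For each choice, the sum over the pieces of the best weight minus $\rho$ times the width has mean at most $k\E A_n$. It is a $1$-Lipschitz function of at most $2kSn$ letters. So $\E A_{kn}\le k\E A_n+Ck\sqrt{Sn\log S}$. Letting $k\to\infty$, we obtain $|\Phi(\rho)-\E M_n/n|\le S^{-3}$.

Propositions \ref{exact} and \ref{local} now yield
\[
\Phi(\rho)=J(\rho)\big(1-p\kappa(\rho)+O(p\ell^{-1/3})\big).
\]
Take $\rho=\sqrt{r/S}$. The function $\sigma+rJ(\sigma)$ has minimum $\gamma_S^B(r)$, attained at $\rho(1+O(S^{-1/2}))$. At $\sigma=\rho(1\pm S^{-1/3})$ it exceeds this minimum by at least $c\rho S^{-2/3}$, whereas $r(\Phi-J)=O(\rho/S)$. By convexity, $\sigma+r\Phi(\sigma)$ has its minimum between these two points. On that interval $rJ(\sigma)=\rho q(1+O(S^{-1/3}))$, and $\kappa(\sigma)=\kappa(\rho)+O(\ell^{-1/2})$ by (\ref{cont}). This proves (\ref{gap}).

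\section{Localization of the correlations}

We measure widths in \emph{units} of $a=1/\rho$ columns, and heights in units of $b=\rho S\ge\sqrt S/2$ rows. A unit square contains one match on average. An event holds \emph{overwhelmingly} if it fails with probability $O(S^{-A})$ for every $A$. The variables we discard on the complementary events have second moments polynomial in $S$.

Every profile to which we apply the lemmas below satisfies, overwhelmingly, $f(x)\le S^{10}+(1-p)\rho x$. Abscissae beyond $S^{20}$ then make exponentially small contributions to all our sums, and we omit them. Overwhelmingly, a walk has $u+O(\sqrt u\log S)$ steps on every interval of $u\ge\Lambda$ units.

\begin{lemma}\label{peaks}
Let $f$ be such a profile, independent of $g$.

(i) For $h\ge1$ and $\Lambda\le s\le S$, the set $\M_h$ has diameter at most $s$ units, except with probability $Ch\log S/\sqrt s$.

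(ii) Overwhelmingly, $\M_2$ is covered by $C\log^2S$ intervals of $\Lambda$ units.
\end{lemma}

\begin{proof}
Cut the columns into blocks of $\lceil sa/5\rceil$. The abscissa $x$ goes with column $x$, and $0$ is a block by itself. For counts within $\sqrt s\log S$ of the mean, consecutive binomial probabilities have ratio $1+O(\log S/\sqrt s)$. So, up to an overwhelmingly small error, adding or removing $m\le\sqrt s/\log S$ steps at uniform places in a block maps an event into one of at least $c$ times its probability.

(i) Let $E(I,m)$ be the event that the first maximizer is in the block preceding $I$, and that the maximum over the blocks after $I$ lies in $[M-m-h,M-m]$. Adding $m$ steps in $I$ maps $E(I,0)$ into $E(I,m)$. These events are disjoint as $I$ varies and $m$ runs over the multiples of $\lfloor h\rfloor+1$. Hence $\sum_I\P(E(I,0))\le Ch\log S/\sqrt s$. Removing steps gives the same bound to the left of the last maximizer. Outside these events $\M_h$ lies in three consecutive blocks.

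(ii) Use blocks of $\Lambda$ units. Let $N$ count those that meet $\M_2$, starting from the block of the first maximizer. If $N\ge k$, add three steps in the block following the $k$th of them. Then $N\in\{k,k+1\}$, and the modified block can be identified from the result. So $\P(N\ge k)\le C\,\P(k\le N\le k+1)$ up to an overwhelmingly small error, and $N$ has a geometric tail. Remove steps to treat the left side.
\end{proof}

For a rectangle of $u\times v$ units let
\[
\Gamma(u,v)=\inf_{0<\sigma\le1}\big(\sigma ua+pvb(1-\sigma)/\sigma\big).
\]
This is concave, at most $2\sqrt{uv}$, and equal to $2\sqrt{uv}-\rho v$ for $u\ge\rho^2v$. The \emph{length} of a piece of path is its width plus its height, in units.

\begin{lemma}\label{shape}
Put $e(s)=s^{2/3}+sS^{-1/3}$. In both models, overwhelmingly, the largest weight across any rectangle with $s=u+v\ge\Lambda$ is at most $\Gamma(u,v)+e(s)$. It is at least $\Gamma(u,v)-e(s)$ if $|u/v-1|\le c$. The same bounds hold for the means.

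In the Random String model with $j\ge S^2/2$, overwhelmingly, every optimal path from the origin splits into pieces of length between $\Lambda$ and $3\Lambda$. The width, height and weight of each piece are at least $\Lambda/3$, and its weight is at most $C\Lambda$.
\end{lemma}

\begin{proof}
The largest weight $L$ is $1$-Lipschitz in the letters, or in the independent matches, and $L\ge m$ is certified by $2m$ of them. Talagrand's inequality \cite{Tal} gives $\P(|L-\E L|\ge y)\le Ce^{-cy^2/(\E L+y)}$. So it suffices to treat the means.

By Lemma \ref{flip}, a row increases $\E M$ by at most $p\,\E|Z|=p\lambda$, for any parameter of the walk. This gives $\E L\le\Gamma$. By Lemma \ref{peaks}(ii), $|\E\Omega_j|\le\rho\,\E(|\M||Z|)\le\Lambda^3a$. So the increase is $p\lambda(1-O(S^{-2/5}))$ in both models. The same holds for all parameters $\sigma$ in a fixed small relative neighbourhood of $\rho$.

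By concentration, the Legendre transforms of the concave functions $\E L$ and $\Gamma$ of the width differ at these slopes by $O(\sqrt v\log^2S+vS^{-2/5})$. Since $\Gamma$ is strongly concave near $u=v$, these slopes include those of $\E L$ on $|u/v-1|\le c$. Inverting the transform gives the lower bound.

Call width divided by length the direction of a piece. The function $\theta\mapsto\Gamma(\theta,1-\theta)$ is concave, has second derivative at most $-4$ near $1/2$, and is at least $1/2$ at $1/2$. The endpoint of an optimal path maximizes $L-g$, so the whole path has direction $1/2+o(1)$. Cut a piece of length $s$ and direction near $1/2$ into two halves. The lower bound for the piece and the upper bounds for the halves force the direction to change by $O(\sqrt{e(s)/s})$. Summed over the dyadic scales above $\Lambda$, these changes are $o(1)$.
\end{proof}

We shall often use the following consequence. Overwhelmingly, in every strip of height at most $s$ units, where $s\ge\Lambda$,
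\begin{equation}\label{drift}
L(y,z)\le\tfrac12g(y,z]+Cs\qquad\text{for all }y\le z .
\end{equation}

\begin{lemma}\label{column}
Fix a small $\varepsilon>0$, and suppose $\rho\le S^{-2\varepsilon}$ and $S^2\le j\le S^9$. Overwhelmingly, each $V_x$ is covered by $CS^\varepsilon$ intervals of $C\Lambda$ units.
\end{lemma}

\begin{proof}
Let $I$ be an interval of $7\Lambda$ units, and put $N_y=|Y(V_y)|$. We first show that, for each fixed $k$,
\begin{equation}\label{mom}
\E\Big(p\sum_{y\in I}N_y\Big)^k\le C_k\Lambda^k .
\end{equation}
Let $M^K$ be the optimal value after deleting a set $K$ of columns. Consider the $k$-sets $K$ in $I$ prolonged by $k$ columns; they correspond to the multisets of $k$ insertion points in $I$. Call $K$ critical if it carries no step and $M^{K\setminus\{i\}}>M^K$ for all $i\in K$. Deletion preserves the law of the system. So the expected number of critical sets is
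\[
q^k\,\E\sum_{y_1\le\dots\le y_k}\prod_ipN_{y_i}\ \ge\ \frac{q^k}{k!}\,\E\Big(p\sum_{y\in I}N_y\Big)^k .
\]
If $K'$ is a proper subset of a critical $K$, then $M^{K'}>M^K$. A chosen optimal path of the system without $K'$ must therefore use a match in a column of $K\setminus K'$. By Lemma \ref{shape}, that path has at most $C\Lambda$ matches in the prolonged interval, overwhelmingly for all $K'$. Building $K$ one column at a time leaves at most $(C\Lambda)^k$ possibilities. This proves (\ref{mom}). Hence $\sum_{y\in I}N_y\le S^{1+\varepsilon/2}$ overwhelmingly, for all $I$.

Two more properties hold overwhelmingly. First, consider increasing chains of $\lfloor\Lambda/3\rfloor$ matches within a rectangle of $3\Lambda\times3\Lambda$ units. Each has two consecutive matches separated by at least $\Lambda^{-2}$ units in both coordinates. Indeed, a given chain of $m$ cells consists of matches with probability $p^m$, and a violating chain has at most $7S/\Lambda$ choices for each cell after the first.

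Second, put $m=\lceil S^\varepsilon\rceil$ and $b'=\lfloor b\Lambda^{-2}/2\rfloor$. Any $m$ disjoint intervals of $b'$ rows carry at least $mb'/2$ distinct letters. For each of the $S^{Cm}$ choices of intervals, this fails with probability at most $2^{mb'}(mb'p)^{mb'/2}$, and $mb'p\le S^{-\varepsilon}$.

Now suppose $V_x$ contains $m$ rows that are $100\Lambda$ units away from each other and from level $0$. For each, take an optimal path through it, and the piece of that path preceding the crossing. By the first property, this piece contains a rectangle of at least $a\Lambda^{-2}/2$ columns and $b'$ rows lying between consecutive matches. Every vertical edge of that rectangle is on an optimal path. The $m$ rectangles have disjoint sets of rows, and lie within $7\Lambda$ units to the left of $x$. By the second property, applied to the rectangles meeting each abscissa (it holds equally for fewer than $m$ intervals), $\sum_yN_y\ge cmS\Lambda^{-4}$. This is a contradiction.
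\end{proof}

Let $V^\ell_x$ be the part of $V_x$ in the top $\ell$ units. The following local version of $\Omega_j$ makes sense for any array of matches:
\[
\Omega^\ell=\rho\sum_{x\in\M}\ \sum_{i\in R_x,\ i>x-\ell a}
\Big(1-(1-p)^{|V_x^\ell|}-1\{\text{column $i$ has a match in a row of }V^\ell_x\}\Big).
\]
Overwhelmingly $\rho|\M|\le\Lambda^2$ and $|Z|\le\Lambda a$. In both models, every rectangle of $\ell\times\ell$ units overwhelmingly has at most $C\ell^2\log^4 S$ matches. Hence, overwhelmingly,
\begin{equation}\label{crude}
|\Omega^\ell|\le\ell^2\Lambda^3 .
\end{equation}
In the Random String model we also have, overwhelmingly and for any fixed $\varepsilon>0$,
\begin{equation}\label{fine}
|\Omega_j|+|\Omega^\ell|\le S^{3\varepsilon}.
\end{equation}
For $\rho\ge S^{-2\varepsilon}$ this follows from the bound on $|Z|$. Otherwise, cover $Z\times V_x$ by unit squares using Lemmas \ref{peaks}(ii) and \ref{column}. In each unit square, overwhelmingly at most $\log^2S$ columns contain a match.

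\medskip
\emph{Replacing the last rows.} Put $t=\lceil Tb\rceil$ and $f=f_{j-t}$. Call \emph{window} the set of columns within $2T^3$ units of the first maximizer of $f-g$. By (\ref{drift}), an optimal path leaves level $j-t$ from the set $\M_{CT}$ of $f$, and then moves at most $CT$ units east. By Lemma \ref{peaks}(i), all optimal paths stay in the window above level $j-t$, except with probability $CT^{-1/2}\log S$. The same is true if the last $t$ rows are replaced by Bernoulli rows.

Let $D$ be the number of columns in the window whose letter is repeated there. Resampling $X_i$ changes $f$ by at most one everywhere, so old maximizers belong to the new $\M_2$. The resampled system is independent of the event $X_i=X_{i'}$. Summing over $i,i'$ and using Lemma \ref{peaks}(ii), we get $\E D\le Cp(T^3a)^2\log^2S$.

Condition on $X$, $g$ and $Y_1,\dots,Y_{j-t}$. The last $t$ rows are then independent. In the window, each is within $C(pD+p^2T^6a^2)$ of a Bernoulli row in total variation. So all of them can be coupled with Bernoulli rows, failing with probability at most $CT^7\log^2S/b\le S^{-1/3}$. The probability that one of them has two matches in the window obeys the same bound.

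If the arrays agree in the window and the optimal paths of both stay there, the two systems have the same $\Omega^\ell$. By (\ref{crude}), the replacement changes $\E\Omega^\ell$ by $O(\ell^{-1})$.

\medskip
\emph{Comparing $\Omega_j$ with $\Omega^\ell$.} Except with probability $C\ell^{-1/2}\log S$, the set $\M$ has diameter at most $\ell/10$ units. Then, by Lemma \ref{shape}, the truncations in $\Omega^\ell$ have no effect. If no row has two matches in the window, $|X(R_x)\cap Y(V_x)|$ is the number of columns of $R_x$ with a match in $V_x$. Also $0\le|R_x|-|X(R_x)|\le D$, and $\rho D\le S^{-1/4}$ except with probability $S^{-1/10}$.

Between two intervals of $V_x$ there is a vertical step of $G$. By (\ref{drift}), $V_x^\ell$ is therefore a union of at most $C\ell$ intervals. There are $S^{C\ell}$ such sets. The bounded differences inequality gives, overwhelmingly for all of them,
\[
p|Y(V)|=1-(1-p)^{|V|}+O(\rho\ell b^{-1/2}\log S).
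\]
So $|\Omega_j-\Omega^\ell|\le S^{-1/5}$ outside an event of probability $C\ell^{-1/2}\log S$. By (\ref{fine}) with $S^{3\varepsilon}=\ell^{1/10}$, we get $\E|\Omega_j-\Omega^\ell|=O(\ell^{-1/3})$.

\section{Evaluation of the correction}

To prove Proposition \ref{local}, it remains to show that
\begin{equation}\label{goal}
\E\Omega^\ell=\kappa(\rho)+O(\ell^{-1/3})
\end{equation}
for $t$ Bernoulli rows, uniformly over initial profiles $f\le S^9$. The difficulty is that $\Omega^\ell$ is read at a maximum, where the profile need not be typical.

We introduce an auxiliary row in which a path may collect any number of points. Let $\eta=\ell^{-14}$, and let $w$ be an independent walk of parameter $\rho'=(1-\eta)\rho$. Put
\[
\W f(x)=\max_{y\le x}\big(f(y)+w(y,x]\big),\qquad Q_y=\max_{z\ge y}\big(w(y,z]-g(y,z]\big).
\]
The variable $Q_y$ is geometric, with mean of order $1/\eta$. We show that placing $\W$ at the bottom has little effect. We then move it to the top, where it produces stationary boundary data.

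\medskip
\emph{Step 1: replacing $f$ by $\W f$.} The field $G$ is the same for both initial profiles. Its decrements on each level form a walk, independent of the rows below. The two optimal values differ overwhelmingly by at most $\ell^{15}$, by the bound on $Q$. Thus every vertex of an optimal path for either profile is within $\ell^{15}$ of optimal for $\W f$.

Fix a large integer $k$, and consider the levels $t_m=m\lfloor t/2k\rfloor$, $0\le m\le k$. Apply Lemma \ref{peaks}(i) on each. Except with probability $C_k\ell^{-3}\log S$, all these vertices on level $t_m$ lie in one interval
\[
I_m=[n\,i,\,n(i+2)],\qquad n=\lceil\ell^{36}a\rceil,\quad i\in\mathbb N .
\]
Between consecutive levels an optimal path maximizes $L+G$. By Lemma \ref{shape}, its width differs from its height $v$ by $O(T^{5/6})$ units. Call a pair of intervals admissible if their displacement satisfies this bound.

The quantity $\mu$ of (\ref{monge}) is a nonnegative integer, additive in each interval. By concavity and Lemma \ref{shape}, the slope of $\E L$ at width $v+O(T^{5/6})$ is $1+O(T^{-1/6})$ per unit. Telescoping gives, for each $I$,
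\[
\sum_{I'\text{ admissible}}\P(\mu(I,I')>0)\le\sum_{I'\text{ admissible}}\E\mu(I,I')\le C_k\ell^{36}T^{-1/6}=C_k\ell^{-4}.
\]
The strips between the levels are independent. So the probability that some admissible sequence has $\mu>0$ in all $k$ strips is at most $S^{20}(C_k\ell^{-4})^k$. This is below $1/S$ for a suitable fixed $k$.

If $\mu(I_m,I_{m+1})=0$, then $L(y,z)=A(y)+A'(z)$ on $I_m\times I_{m+1}$ for some functions $A,A'$. For both initial profiles, the optimal vertices on level $t_{m+1}$ are then the maximizers of $A'+G$ on $I_{m+1}$. The optimal paths above that level coincide, and so do the values of $\Omega^\ell$. By (\ref{crude}), replacing $f$ by $\W f$ changes $\E\Omega^\ell$ by $O(\ell^{-1/2})$.

\medskip
\emph{Step 2: decomposition into boxes.} In each term of $\Omega^\ell$, classify the matches of column $i$ by the highest one in $V^\ell_x$. Likewise write
\[
1-(1-p)^{|V|}=p\sum_{k\in V}(1-p)^{|V\cap(k,t]|}.
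\]
The resulting terms are indexed by boxes $[x,x+d]\times[s,t]$ with sides at most $\ell$ units. Here $i=x+1$, the maximizer is $x+d$, and the selected row is $s+1$.

Let $\mathcal L$ be the event that $F+G$ on $[0,x]\times\{t\}$ is maximal at $(x,t)$. Let $\mathcal R$ be the event that $F+G$ on $[x+d,\infty)\times\{s\}$ is maximal at $(x+d,s)$. Every path meets one of these two sets or the box. Therefore
\begin{equation}\label{boxes}
\E\Omega^\ell=p\sum_{d,s}\ \rho\sum_x\E\big[1_{\mathcal L}1_{\mathcal R}(\beta_0-\beta_1)\big].
\end{equation}
Here $\beta_0,\beta_1\in[0,1]$ are the discrete versions of the variables whose means are $P_0,P_1$. In $\beta_1$, the SW cell is forced to be a match. They depend only on the matches in the box, the increments of $F$ on its south and west sides, and those of $G$ on its north and east sides. They vanish unless the NW and SE corners maximize $F+G$ on the box.

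Let $\E^0$ refer to independent boundary increments, with parameters $\rho'$ and $J(\rho')$ on the south and west sides, and $\rho$ and $J(\rho)$ on the north and east sides. We claim that there is a number $\mathcal N$, independent of the box, such that for every variable $\beta$ with the properties just listed,
\begin{equation}\label{claim}
\rho\sum_x\E[1_{\mathcal L}1_{\mathcal R}\,\beta]=\mathcal N\,\E^0\beta+O(\ell^{-3}\log^3S).
\end{equation}

\emph{Step 3: proof of (\ref{claim}).} In this step $f_k$ denotes the evolution of $f$ without the auxiliary row. Use Lemma \ref{swap} of the appendix to move $\W$ up to level $s$. Then use it on $[0,x]$ for each of the remaining rows. We may thus assume that
\begin{align*}
F(z,t)&=\W f_t(z) &&(z\le x),\\
F(x,k-1)&=\max\{f_{k-1}(x),\,F(x,k)-\xi_k\} &&(s<k\le t),\\
F(z,s)&=\max\{f_s(z),\,F(z-1,s)+w''_z\} &&(z>x).
\end{align*}
The $\xi_k$ are independent Bernoulli($J(\rho')$) variables, and $w''$ is an independent walk of parameter $\rho'$. By stationarity, the increments of $G$ along level $t$ up to $x+d$, down the east side, and along level $s$ are independent.

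We realize all this from a base system $(f_s,\dots,f_t,w,g)$ that does not depend on $x$. The matches in the box, the $\xi_k$, and the other boundary variables of the box are taken independent of the base system. For $z>x+d$ we take $w''_z=w_{z-d}$ and $G(z-1,s)-G(z,s)=g_{z-d}$. Put
\[
U=\W f_t-g,\qquad \tilde U(y)=f_t(y)-g(y)+Q_y=f_t(y)-g'(y)+Q_0 ,
\]
where $g'=g-Q+Q_0$ is a walk of parameter $\rho$ by Lemma \ref{queue}. Then $\mathcal L$ says that $U(x)=\max_{[0,x]}U$. The event $\mathcal R$ says that $Q_x=0$ and
\begin{equation}\label{right}
f_s(y+d)-g(y)+Q_y\le F(x+d,s)-g(x)\qquad\text{for all }y\ge x .
\end{equation}
Call $x$ a \emph{candidate} if $\mathcal L$ holds and $Q_x=0$. In that case $U(x)=\max_{[0,x]}\tilde U$. Its \emph{margin} is $m_x=U(x)-\max_{y\ge x}\tilde U(y)$. Overwhelmingly, every walk involved has at most $C\ell$ steps in $\ell$ units. Let $h=C'\ell$ with $C'$ large enough. There are three cases.

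Suppose $m_x>h$. Then
\[
f_t(x+d)\le g(x)+\tilde U(x+d)+g'(x,x+d]\le F(x,t)-h+C\ell .
\]
So the profiles $f_k$ play no role on the west and south sides, where the increments of $F$ are the $\xi_k$ and $w''_z$. The left side of (\ref{right}) is at most $\tilde U(y+d)+C\ell\le U(x)-h+C\ell$, while its right side is at least $U(x)-C\ell$. So $\mathcal R$ holds. These candidates contribute $\mathcal N\,\E^0\beta$, where $\mathcal N$ is $\rho$ times their expected number.

Suppose $m_x<-h$, and that $\mathcal R$ holds with $\beta\ne0$. The NW and SE corners have equal values of $F+G$, so $F(x+d,s)\le F(x,t)+C\ell$. By (\ref{right}), $f_s(y)-g(y)+Q_y\le U(x)+C\ell$ for all $y\ge x$. A path realizing $f_t(z)$, $z\ge x$, crosses either level $s$ at some $y\ge x$, or abscissa $x$ above level $s$. Applying (\ref{drift}) with the walk $g'$ gives $\tilde U(z)\le U(x)+C\ell$. This contradicts $m_x<-h$, so these candidates contribute nothing.

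Suppose $|m_x|\le h$. Then $x$ lies between two points where $\tilde U$ is within $h$ of its maximum. Let $y^*$ be the first maximizer of $\tilde U$. By Lemma \ref{peaks}(i), except with probability $C\ell^{-4}\log S$, any such $x$ is within $\ell^{10}$ units of $y^*$. Since $Q_x=0$, this forces $Q_{y^*}\le C\ell^{10}$. By Lemma \ref{queue}, that has probability at most $C\ell^{-4}$.

It remains to count the candidates of this last kind. Whenever $U$ is at its running maximum, the next column raises that maximum with conditional probability at least $\rho'q$. So, overwhelmingly, each value of the running maximum is taken at no more than $a\log^2S$ such points. There are thus at most $Cha\log^2S$ candidates with $|m_x|\le h$. They contribute $O(\ell^{-3}\log^3S)$, and (\ref{claim}) follows.

\medskip
\emph{Step 4: normalization.} Apply (\ref{claim}) to the box with $d=1$ and $s=t$, taking for $\beta$ the indicator that neither $F$ nor $G$ changes along it. The left side is $\rho\,\E|Z|=q$ by Lemma \ref{flip}, and $\E^0\beta=q(1-\rho')$. Hence $\mathcal N=1/q+O(\ell^{-3}\log^3S)$.

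Let each row last a time $p$. A discrete box can be coupled with the continuous box of Section 2, so that no row contains two events and the bottom row contains none besides the forced match. This fails with probability $O(\ell^3/b+\ell\eta)$. Changing $v$ by $p$ changes $P_0$ and $P_1$ by $O(\ell/b)$. There are $O(\ell^2S)$ pairs $(d,s)$ in (\ref{boxes}), so
\[
\E\Omega^\ell=\frac1q\sum_{d\le\ell/\rho}\int_0^{\ell\rho}(P_0-P_1)\,dv+O(\ell^{-1}\log^3S).
\]
With (\ref{tail}) this proves (\ref{goal}), hence Proposition \ref{local} and (\ref{gap}).

\section{The crossover function}

Continuity on $(0,1)$ follows from (\ref{cont}). We prove the remaining assertions of Theorem \ref{main}.

\medskip
\emph{Strings of very different lengths.} Fix $d$, and extend the stationary box downward to a half-infinite strip. Call a column occupied when its increment of $F$ is $1$. A ring fills an empty column and sends a signal east. The west steps are also signals. A signal is absorbed by the first occupied column it meets, which becomes empty. A ring at an occupied column is idle.

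Under the product measure, the time reversal of each transition is the mirror image of a transition with the same rate. Read downward from the top, the strip therefore evolves by the mirror rule. It is driven by independent reversed clocks of rate $1$, and by signals entering from the east at rate $\lambda$. The true rings of column $1$ appear as its idle reversed rings and its absorptions.

Let $H$ be the value at the NE corner minus the value at a given depth on the east side. It is a symmetric walk, independent of the top configuration, of the north steps, and of the reversed clocks. Let $\P^*$ condition $H$ to stay nonnegative forever; its density up to depth $v$ is $1+H_v$ on survival. Under $\P^*$, the walk leaves $0$ at rate $2\lambda$, through an east signal, and then never returns with probability $1/2$. So its total time at $0$ is exponential with rate $\lambda$. Let $V$ now be the interior of its zero set.

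Let $\mathcal A_d$ be the part of $\mathcal E$ concerning the north side. Then $\sum_d\P(\mathcal A_d)=\lambda$, as in Lemma \ref{flip}. The density of $\P^*$ equals $1$ where $H_v=0$, so
\[
\int P_0\,dv=\P(\mathcal A_d)\,\E^*(1-e^{-|V|})=\rho\,\P(\mathcal A_d),\qquad
\int P_1\,dv=\P^*(\mathcal A_d,\ \text{column $1$ rings in }V).
\]
The second identity comes from locating the highest such ring. Thus $\kappa\le1$, and
\[
q\kappa=\sum_d\P^*(\mathcal A_d,\ \text{column $1$ does not ring in }V)-q\lambda .
\]
On $\mathcal A_d$, column $1$ is empty at the top. Its first true ring comes no later than its second reversed ring. To avoid $V$, the walk $H$ must jump before that, which has probability at most $4\lambda$. Hence $-\lambda\le\kappa\le4\lambda^2/q$, and $\kappa(1)=0$.

Column $1$ does avoid $V$ if $H$ leaves $0$ for good before the first reversed ring. This has probability $\lambda/(1+2\lambda)$. If columns $2,\dots,d$ are occupied at the top, it is also enough that $H$ does so between the first two reversed rings. This has probability $\lambda/(1+2\lambda)^2$. That part of $\mathcal A_d$ has probability $q^2\rho^{2d-2}$, with sum $q/(1+\rho)$. Altogether,
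\[
\kappa(\rho)\ge\frac{\lambda}{1+2\lambda}\left(\frac1{(1+\rho)(1+2\lambda)}-\lambda\right).
\]
The product $\lambda(1+\rho)(1+2\lambda)$ decreases in $\rho$ and equals $35/36$ at $\rho=3/4$. So $\kappa>0$ on $[3/4,1)$.

\medskip
\emph{Strings of comparable lengths.} As $\rho\to0$, rescale $d$ by $\rho$ and $v$ by $\lambda$. The box becomes Hammersley's process with sources and sinks \cite{CG} in a $u\times v$ rectangle. Its interior and its four sides carry Poisson points of intensity one. Let $\mathcal E$ be the event that the three corners are maximal, and $\tilde{\mathcal E}$ the same event after adding an interior point at the SW corner. For sides at most $\ell$, coupling the boxes changes $P_0$ and $P_1$ by $O(\ell^3\rho)$. By (\ref{tail}), $\kappa(\rho)=\kappa(0)+O(\ell^5\rho+\ell^{-1/2})$ for every $\ell\ge1$, where
\[
\kappa(0)=\iint\P(\mathcal E\setminus\tilde{\mathcal E})\,du\,dv-\iint\P(\tilde{\mathcal E}\setminus\mathcal E)\,du\,dv=:K_+-K_- .
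\]
Taking $\ell=\rho^{-2/11}$ gives the stated rate.

The event $\mathcal E\setminus\tilde{\mathcal E}$ occurs if the interior and the north and south sides are empty, and the east values form an excursion below their endpoints. This has probability
\[
e^{-uv-2u-2v}\sum_{m\ge0}C_m\frac{v^{2m}}{(2m)!},
\]
where $C_m$ is the Catalan number. The transposed event overlaps it only in the empty configuration $m=0$. Integrating in $u$ gives a factor $1/(2+v)$. By Jensen's inequality the $m$th term then integrates to at least $C_m4^{-m}/(2m+5)$. These numbers sum to $\int_0^12x^2(1-\sqrt{1-x^2})\,dx=2/3-\pi/8$. Hence
\[
K_+\ge\frac43-\frac\pi4-\frac15>0.347 .
\]

On $\tilde{\mathcal E}\setminus\mathcal E$, before the point is added, the NW and SE corners are maximal and the NE corner is one below them. The added point raises the NE corner. Given $F$, let $\phi$ and $\phi'$ be the probabilities of the required north and east conditions. Since $\phi\phi'\le(\phi^2+\phi'^2)/2$, symmetry gives
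\[
K_-\le\int_0^\infty\E[\chi\phi^2]\,du .
\]
Here we work in the stationary strip of width $u$, and $\chi$ is the measure of the set of depths at which a point added next to the west side raises the NE corner.

Let $N$ be the number of steps of $F$ along the top. Insert at the west a column whose clock has rate $\tau$. By stationarity, the new number of steps has the law of $N$ plus an independent Bernoulli($\tau/(1+\tau)$) variable. Therefore $\E[1-e^{-\tau\chi}\mid N]=\tau/(1+\tau)$. So $\chi$ is a standard exponential variable, independent of $N$.

Put $m_k=\int\E[\phi^2;N=k-1]\,du$. Using two independent copies of the north points, $27^km_k$ counts the walks in the quadrant from $(0,0)$ to $(1,1)$ with $3k-1$ steps taken from $(1,0)$, $(0,1)$, $(-1,-1)$. Appending a last step and reversing gives Kreweras' excursions of length $3k$. Their enumeration \cite{Kre,BM} yields
\[
m_k=\frac{4^k\binom{3k}{k}}{27^k(k+1)(2k+1)}\le\frac14k^{-5/2}.
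\]
On $\{N=0\}$, $\phi$ is deterministic, and the contribution to $K_-$ is at most $m_1=2/27$. On $\{N=k-1\}$ we have $\phi^2\le1/(2\pi k)$, so
\[
\chi\phi^2\le\phi^2\log2k+\frac{(\chi-\log2k)_+}{2\pi k}.
\]
Since $\int\P(N=k-1)\,du=1$,
\[
K_-\le\frac2{27}+\sum_{k\ge2}\frac1{4\pi k^2}+\sum_{k=2}^4m_k\log2k+\frac14\int_{9/2}^\infty\frac{\log2x}{x^{5/2}}\,dx .
\]
The four terms are less than $0.075$, $0.052$, $0.059$ and $0.051$. So $K_-<0.237$ and $\kappa(0)>1/10$. Theorem \ref{main} is proved.

\section{Approximations of finite range}

The level-$k$ approximation of \cite{B2} uses the triangle of cells $1\le i,j\le k$, $i+j>k$. Independent Bernoulli($x$) increments are placed on its $2k$ entering edges. Let $\psi(x)$ be the probability, in the Random String model, that the outgoing horizontal increment at the apex is $1$. Then $\gamma_S^{(k)}$ is twice the fixed point of $\psi$ close to $1/(1+\sqrt S)$. In \cite{B2} the leading correction was computed for $k\le5$, and a heuristic argument suggested that its coefficient diverges like $k^3$. It does diverge, but quadratically.

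\begin{proposition}
For every fixed $k\ge1$, $\ \gamma_S^B-\gamma_S^{(k)}=\frac16(k-1)(k-2)S^{-5/2}+O_k(S^{-3})$.
\end{proposition}

\begin{proof}
Expand the outgoing increment as a multilinear polynomial in the matches. View a monomial as a bipartite graph $K$ on the rows and columns. Its mean is $p^{\operatorname{rank}K}$ for strings, and $p^{|K|}$ for independent matches. Up to $O(p^4)$, these differ only when $K$ is the set of four corners of a rectangle.

At $x=0$, the largest weight through such a rectangle is $1\{\text{some match}\}+\epsilon_{SW}\epsilon_{NE}$. So the coefficient of $K$ in the increment is $-1$ if $K$ meets the last column, and $0$ otherwise. There are $\binom k3$ rectangles meeting the last column. Writing $\psi^B$ for the Bernoulli analogue of $\psi$, we get
\[
\psi^B-\psi=\binom k3p^3+O(xp^3+p^4),\qquad \psi^B(x)-x=kp-kx^2+O(x^3+xp+p^2).
\]
By stationarity, $\psi^B$ fixes $1/(1+\sqrt S)$, where $\psi^B(x)-x$ has derivative $-2k\sqrt p+O(p)$. The fixed point of $\psi$ is therefore smaller by $\binom k3p^{5/2}/(2k)+O(p^3)$.
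\end{proof}

\section{Conclusion}

To leading order, the correlations of the Random String model shift the alphabet size by $\kappa(\sqrt{r/S})$. The shift comes from equal letters at distances of order $\sqrt{S/r}$ in the shorter string and $\sqrt{rS}$ in the longer one, so no approximation of fixed range can see it. For large $S$, the mean-field value is strictly too large when $r/S$ is below a small constant, and when $9/16\le r/S\le1-\delta$. We expect $\kappa$ to be positive on the remaining interval too, but have not proved it. The exponent $c$ obtained here is very small, and the next term of the expansion remains open.

\section*{Appendix.- Exchange and reversal of the auxiliary row}

The two lemmas below are versions of the interchangeability of queues \cite{Web} and of Burke's theorem \cite{Bur}. We prove the forms that we need. A Bernoulli row acts on profiles by $\B f(x)=\max\{f(x),\,\B f(x-1),\,f(x-1)+\epsilon_x\}$.

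\begin{lemma}\label{swap}
Let $\xi$ be an independent Bernoulli($J'$) variable, where $J'=J(\rho')$. For every profile $f$ and every $x$,
\[
\big(\B\W f|_{[0,x]},\ \W f(x)\big)\ \overset{d}{=}\ \big(\W\B f|_{[0,x]},\ \max\{f(x),\W\B f(x)-\xi\}\big).
\]
In particular $\B\W f$ and $\W\B f$ have the same law.
\end{lemma}

\begin{proof}
We use induction on $x$; the case $x=0$ is trivial. Let $A$ be the common top value at $x$, so that the lower value is $\max\{f(x),A-\xi\}$. Let $\epsilon,w$ be the variables of the next column. On both sides, $f(x+1)$ enters only through a final maximum, so we may assume $f(x+1)=f(x)$. We compare the new pairs of top and lower values, after subtracting $A$.

If $A>f(x)$, the pair is $(\max\{w,\xi,\epsilon\}-\xi,\ w-\xi)$ on the left. On the right it is $(w,\,w-\xi')$, with $\xi'$ a fresh copy of $\xi$. These have the same law because $\rho'J'=p(1-\rho')(1-J')$.

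If $A=f(x)$, put $\zeta=\max\{w,\epsilon\}$. The pairs are $(\zeta,w)$ and $(\zeta,\zeta(1-\xi'))$. They have the same law by the same identity.
\end{proof}

\begin{lemma}\label{queue}
The function $g'=g-Q+Q_0$ is a walk of parameter $\rho$. If $f$ is a profile independent of $(w,g)$, and $y^*$ is the first maximizer of $f-g'$, then $\P(Q_{y^*}\le k)\le C(k+1)\eta$.
\end{lemma}

\begin{proof}
We have $Q_{y-1}=(Q_y+w_y-g_y)_+$ and $\P(Q_y\ge k)=\alpha^k$, where $\alpha=\rho'q/(\rho(1-\rho'))=1-\eta/(1-\rho')$. Set $(w'_y,g'_y)=(g_y,w_y)$, except that $(w'_y,g'_y)=(0,1)$ when $(Q_y,w_y,g_y)=(0,0,1)$. Then the $g'_y$ are the increments of $g'$.

The map $(Q_y,w_y,g_y)\mapsto(Q_{y-1},w'_y,g'_y)$ is an involution. It preserves the product law, since $\rho'q=\alpha(1-\rho')\rho$. By downward induction on $y$, the variables $Q_0,w'_1,g'_1,w'_2,g'_2,\dots$ are independent, with the original laws. Moreover $Q_y=(Q_{y-1}+w'_y-g'_y)_+$.

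So the event $\{Q_y\le k\}$ is increasing in $g'_1,\dots,g'_y$, and does not involve later increments. The event $\{y^*=y\}$ is decreasing in $g'_1,\dots,g'_y$ when the later increments are fixed. Harris' inequality gives $\P(y^*=y,\,Q_y\le k)\le\P(y^*=y)(1-\alpha^{k+1})$. Sum over $y$.
\end{proof}

\end{document}
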